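# The Error Threshold for Stepsize Acceleration on $n$-Dimensional Quadratics Is $1/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a quadratic can be accelerated by taking long steps at predetermined times. We determine, in every dimension, how much relative gradient error this acceleration withstands. Suppose each gradient is perturbed by an arbitrary vector of at most $\delta$ times its length. If $\delta<1/n$, a recursive schedule solves every $n$-dimensional quadratic problem of condition number $\kappa$ in $O(\kappa^{1-a}\log(1/\varepsilon))$ steps, where $a=a(n,\delta)>0$. If $\delta\ge1/n$, every schedule needs $\kappa^{1-o(1)}\log(1/\varepsilon)$ steps. The same threshold decides whether the ratio of the final squared gradient to the initial objective gap can decay polynomially faster than $1/N$. Both halves of the proof rest on one rule: for long steps, an extra coordinate of much larger curvature lowers the effective value of $1/\delta$ by exactly one.

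## 1 Introduction

A relative gradient error has more room to act when there are more coordinates. Zhao [14] made this precise for a single step. In the intermediate stepsize regime of Vernimmen and Glineur [11], a second coordinate strictly increases the worst case, and a third adds nothing. We ask what each extra coordinate is worth to the error when the method takes many steps, some of them long.

The answer is a sharp threshold. With exact gradients, Young's Chebyshev stepsizes [13] reduce the iteration count on quadratics from order $\kappa$ to order $\sqrt\kappa$. We prove that some polynomial improvement over $\kappa$ survives errors of relative size $\delta$ in dimension $n$ if and only if $n\delta<1$. Every error level below one is tolerable on the line, while in the plane the limit is $1/2$.

Vernimmen and Glineur [12] found numerically that the silver schedule of Altschuler and Parrilo [2] is fragile under relative errors. Stable orderings of Chebyshev steps [1, 7] address additive perturbations, and [3] studies random stepsizes on separable functions under multiplicative errors. For the error model used here, the accelerated method of [10] takes $O((\sqrt\kappa+\delta^2\kappa)\log(1/\varepsilon))$ steps when $\delta\le1/3$. This is linear in $\kappa$ for fixed $\delta$. The closest lower bound, due to Vasin and Gasnikov [9], covers all linear-span methods. It uses quadratics whose dimension grows with the number of steps, and its exponent of $\kappa$ is $\pi/(2\pi-2\arcsin\delta)<1$. For stepsize schedules we obtain exponent one in dimension $\lceil1/\delta\rceil$, and we show that no smaller dimension suffices.

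Several tools are borrowed. Our schedule has the recursive pattern of [2], with smaller middle steps. Long steps were combined with gaps in the spectrum in [6]. Counting long steps in lower bounds appears in [8]. Jeong and Hong [5] use truncated sums of stepsizes, the choice of an extremal scale, and averages of $\log|1-h\lambda|$, all of which we also use. Earlier tight analyses of short inexact steps include [4]. The proofs below rely on none of these results.

The new ingredient is an exact accounting of what a stiff coordinate does around a long step. The error loads that coordinate beforehand, and the long step makes it overshoot. Its return then produces large gradients, which permit large errors in all slower coordinates.

## 2 Problem and main result

We normalize the smoothness constant to one. After a translation and a rotation, a convex quadratic with attained minimum has the form $f(x)=f_*+\frac12\langle x,\Lambda x\rangle$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$. Fix $0<\delta<1$. The method is
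$$
x_{k+1}=x_k-h_k(g_k+e_k),\qquad g_k=\Lambda x_k,\qquad \|e_k\|\le\delta\|g_k\|. \tag{1}
$$
A *schedule* is a list of real stepsizes $h_0,\dots,h_{N-1}$, chosen before $\Lambda$, $x_0$ and the errors.

Let $N_{n,\delta}(\kappa,\varepsilon)$ be the least length of a schedule that guarantees $\|x_N\|\le\varepsilon\|x_0\|$ whenever $\lambda_n\ge1/\kappa$.

**Theorem 2.1 (Sharp threshold).** *The following bounds hold for all $\kappa\ge1$ and $0<\varepsilon\le1/2$.*

*(a) If $n\delta<1$, there are $a,C>0$, depending only on $n$ and $\delta$, such that*
$$N_{n,\delta}(\kappa,\varepsilon)\le C\kappa^{1-a}\log(1/\varepsilon).$$

*(b) If $n\delta\ge1$, then for every $\alpha>0$ there is $c=c(n,\delta,\alpha)>0$ such that*
$$N_{n,\delta}(\kappa,\varepsilon)\ge c\,\kappa^{1-\alpha}\log(1/\varepsilon).$$

The criterion of [11, 14] has the same threshold. Define
$$
G_{n,\delta}(N)=\inf_{h_0,\dots,h_{N-1}}\ \sup\ \frac{\|\nabla f(x_N)\|^2}{f(x_0)-f_*},
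$$
where the supremum is over all $\Lambda$ as above and all sequences (1) with $f(x_0)>f_*$.

**Theorem 2.2 (Gradient ratio).** *If $n\delta<1$, then $G_{n,\delta}(N)=O(N^{-1-a})$ for some $a>0$. If $n\delta\ge1$, then $G_{n,\delta}(N)=\Omega(N^{-1-\alpha})$ for every $\alpha>0$.*

We may assume that $h_k\ge0$. Indeed, $|1-h\lambda|\ge\bigl|1-|h|\lambda\bigr|$. Given a trajectory for the steps $|h_k|$, run the steps $h_k$ with error components of the same magnitudes, each pushing its coordinate away from zero. By induction, every coordinate of the new trajectory is at least as large in absolute value, so these errors are admissible.

### 2.1 The schedule

For $0<\eta\le1$, define
$$
S_0=(\eta),\qquad S_{j+1}=(S_j,\ \eta T_j,\ S_j),\qquad T_j=\eta(2+\eta)^j. \tag{2}
$$
The list $S_j$ has $2^{j+1}-1$ entries, and their sum is $T_j$. Note that $2T_j\le T_{j+1}\le3T_j$. Both upper bounds use (2) with $\eta$ small in terms of $n$ and $\delta$.

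### 2.2 Where the number $1/n$ comes from

This subsection is motivation only. Consider a stiff coordinate and a slow coordinate whose gradient $\gamma$ is nearly constant. Put $w=\delta/\sqrt{1-\delta^2}$.

During short steps, the error can hold the stiff gradient at $w\gamma$. During a long step $H$, it can push the slow coordinate back by $\delta H\gamma$ while the stiff one overshoots by about $(1+\delta)wH\gamma$. Each unit of this overshoot later pays for a further backward push of $w$. The total backward push is
$$
\bigl(\delta+(1+\delta)w^2\bigr)H\gamma=\frac{\delta}{1-\delta}\,H\gamma .
$$
The map $\delta\mapsto\delta/(1-\delta)$ subtracts one from $1/\delta$. After $n-1$ applications, the error level is still below one exactly when $n\delta<1$. Appendix A gives an exact instance.

## 3 Acceleration below the threshold

In this section $n\delta<1$. Put $\delta_m=\delta/(1-m\delta)$. For $0\le r\le m\le n$,
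$$
(m-r)\delta_r\le n\delta<1,\qquad \frac{\delta_r}{1-(m-r)\delta_r}=\delta_m. \tag{3}
$$
The letter $s$ denotes a sufficiently small positive number. How small it must be, and all constants in $O(\cdot)$, depend only on $n$ and $\delta$.

### 3.1 The invariant

We study the $m$ stiffest coordinates, and represent the others by a bound $\gamma\ge0$ on their gradient. A *$\gamma$-run* for the curvatures $\lambda_1,\dots,\lambda_m$ is a sequence in $\mathbb R^m$ obeying the update in (1), together with numbers $p_k\ge0$, for which the error condition is replaced by
$$
\|e_k\|^2+p_k^2\le\delta^2(\|g_k\|^2+\gamma^2).
$$
Its *output* is $P=\sum_kh_kp_k$. The output measures how far the errors can move the remaining coordinates.

For weights $w\in[\delta,\infty)^m$, put
$$
|x|_w=\sum_iw_i|x_i|,\qquad D(w)=(1+\delta)(1+\|w\|^2)-1.
$$
All weights used below satisfy $D(w)\le\delta_n+2$, so $\|w\|=O(1)$.

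Call level $j$ *$(w,s)$-controlled* if $\lambda_iT_j\ge1/s$ for all $i\le m$ and, for every $\gamma\ge0$, every $\gamma$-run along $S_j$ with initial point $x$ and final gradient $g^+$ satisfies
$$
P\le|x|_w+D(w)T_j\gamma, \tag{4}
$$
$$
|g_i^+|\le w_i\bigl(\gamma+s|x|_w/T_j\bigr)\qquad(i\le m). \tag{5}
$$
This property persists when $w$ or $s$ is increased. For $m=0$ it holds at every level, with $D=\delta$.

**Lemma 3.1 (One further step).** *Let level $j$ be $(w,s)$-controlled, and write $T=T_j$. Extend a $\gamma$-run along $S_j$ from $x$ by one step of size $H\ge0$, with output $Hp$ and endpoint $y$. Then*
$$
Hp+|y|_w\le D(w)(sT+H)\bigl(\gamma+s|x|_w/T\bigr).
$$

*Proof.* Let $\Gamma=\gamma+s|x|_w/T$, and let $x^+$ be the point reached after $S_j$. By (5), $|g^+|_w\le\|w\|^2\Gamma$. Since $1/\lambda_i\le sT$, also $|x^+|_w\le sT\|w\|^2\Gamma\le sTD(w)\Gamma$. For the error $e$ of the last step, Cauchy–Schwarz gives
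$$
p+|e|_w\le\sqrt{1+\|w\|^2}\;\delta\sqrt{\|g^+\|^2+\gamma^2}\le\delta(1+\|w\|^2)\Gamma.
$$
Hence $p+|g^++e|_w\le D(w)\Gamma$. Now use $y=x^+-H(g^++e)$. ∎

**Lemma 3.2 (Higher levels).** *If level $j$ is $(w,s)$-controlled and $D(w)\le\delta_n+1$, then every higher level is $((1+O(s))w,s)$-controlled.*

*Proof.* Assume $m\ge1$, and write $T=T_j$ and $D=D(w)$. In a run along $S_{j+1}$, let the middle step have output $\eta Tp$ and endpoint $y$. Lemma 3.1 gives
$$
\eta Tp+|y|_w\le D(s+\eta)(T\gamma+s|x|_w).
$$
Applying (4) to both copies of $S_j$, we obtain
$$
P\le|x|_w+2DT\gamma+\eta Tp+|y|_w\le(1+O(s))|x|_w+(D+O(s))T_{j+1}\gamma.
$$
Applying (5) to the second copy, we obtain
$$
|g_i^+|\le w_i\bigl((1+O(s))\gamma+O(s^2)|x|_w/T_{j+1}\bigr).
$$
For $t\ge1$ we have $D(tw)\ge D(w)+2\delta^2(t-1)$. Therefore level $j+1$ is $((1+O(s))w,s/2)$-controlled. On iterating, the weights grow by a factor of at most $\prod_{i\ge0}(1+O(2^{-i}s))=1+O(s)$. ∎

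### 3.2 Adding slower coordinates

Suppose now that level $j$ is $(w,s)$-controlled for $\lambda_1,\dots,\lambda_r$, with $D=D(w)\le\delta_r+s$. Write $T=T_j$, and suppose that
$$
0\le\lambda_iT\le s\qquad(r<i\le m).
$$
Split vectors as $x=(x',x'')\in\mathbb R^r\times\mathbb R^{m-r}$.

A *round* is a copy of $S_j$ followed by one step of size at most $sT$, possibly zero. If $\eta\le3^{-\ell}s$, then $S_{j+\ell}$ consists of $2^\ell$ rounds, the last ending with a zero step.

For a $\gamma$-run of all $m$ coordinates along a round, let $u$ and $u^+$ be the initial and final values of $|x'|_w$. Set
$$
\Pi=\sum_kh_k\sqrt{\|e_k''\|^2+p_k^2},\qquad \gamma_k=\sqrt{\gamma^2+\|g_k''\|^2}.
$$

**Lemma 3.3 (One round).** *There is $K=K(n,\delta)\ge1$ such that, for every step $k$ of the round,*
$$
\Pi\le(1+Ks)(u+DT\gamma_k),\qquad u^+\le Ks(u+T\gamma_k), \tag{6}
$$
*and the gradient after the copy of $S_j$ satisfies*
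$$
|g_i^+|\le w_i\bigl((1+Ks)\gamma_k+Ksu/T\bigr)\qquad(i\le r). \tag{7}
$$

*Proof.* Let $\bar\gamma=\max_k\gamma_k$. The first $r$ coordinates form a $\bar\gamma$-run with output $\Pi$. By (4), (5) and Lemma 3.1,
$$
\Pi\le(1+O(s))(u+DT\bar\gamma),\qquad u^+\le2sD(T\bar\gamma+su),\qquad |g_i^+|\le w_i(\bar\gamma+su/T).
$$
The total variation of $g''$ during the round is at most
$$
(s/T)(2T\bar\gamma+\Pi)=O(s)(\bar\gamma+u/T).
$$
Thus $\bar\gamma\le(1+O(s))\gamma_k+O(s)u/T$ for every $k$. Substitute this into the three preceding bounds. ∎

**Lemma 3.4 (Adding a cluster).** *Suppose also that $r<m$ and that $\lambda_iT\ge b>0$ for $r<i\le m$. There is an integer $\ell$, depending only on $s,b,\delta$, with the following property. If $\eta\le3^{-\ell}s$, then level $j+\ell$ is $(\hat w,s)$-controlled for $\lambda_1,\dots,\lambda_m$, for some $\hat w$ with $D(\hat w)\le\delta_m+O(s)$.*

*Proof.* Let $c=m-r$ and $K'=4K/\delta$. Fix $K''$ sufficiently large in terms of $K$ and $\delta$, and then take $s$ small. Define
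$$
\tilde w=(1+K''s)w,\qquad E=\max\{D(\tilde w),(1+K''s)D\}=D+O(s).
$$
By (3), $cE$ is less than one and bounded away from it. Put
$$
\omega=(1-cE^2)^{-1/2},\qquad v=\omega E,\qquad \hat w=(\omega\tilde w,v,\dots,v).
$$
Then $\omega^2=1+cv^2$ and $1+\|\hat w\|^2=\omega^2(1+\|\tilde w\|^2)$. Consequently
$$
D(\hat w)=\omega^2\bigl(D(\tilde w)+cE^2\bigr)\le\frac{E(1+cE)}{1-cE^2}\le\frac{E}{1-cE}\le\delta_m+O(s).
$$
The same formula gives $D(\hat w)\ge\omega(D+\delta^2)\ge v$.

Write $q=2^\ell$ and $\hat T=T_{j+\ell}\in[qT,2qT]$. Choose $\ell$ so large that
$$
qb\ge1/s,\qquad 2q(1-sb)^{q-1}\le\delta s^2. \tag{8}
$$
The first condition gives $\lambda_m\hat T\ge1/s$. Consider a $\gamma$-run along $S_{j+\ell}$ from $x$. Number its rounds $t=0,\dots,q-1$, and let $u_t,\Pi_t$ be the quantities of round $t$.

*The output bound.* Let $V=\sum_kh_k\|g_k''\|$, summed over the whole run, and let $Z=\hat T\gamma+V$. In each round, apply (6) at a step that minimizes $\gamma_k$. The corresponding numbers $T\gamma_k$ have sum at most $Z$. The second inequality in (6) therefore gives $\sum_{t\ge1}u_t\le2Ks(u_0+Z)$. Since $D\ge\delta$, the first gives
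$$
\sum_t\Pi_t\le(1+K''s)(u_0+DZ)\le|x'|_{\tilde w}+EZ.
$$

For $i>r$ we have $h_k\lambda_i\le1$ at every step, so
$$
|x_{k+1,i}|\le|x_{k,i}|-h_k|g_{k,i}|+h_k|e_{k,i}|.
$$
Summing over $i$ and $k$ yields $V\le\|x''\|_1+\sqrt c\sum_kh_k\|e_k''\|$. By Cauchy–Schwarz and $\omega^2=1+cv^2$,
$$
P+vV\le v\|x''\|_1+\omega\sum_t\Pi_t\le|x|_{\hat w}+v\hat T\gamma+vV.
$$
Cancelling $vV$ and using $v\le D(\hat w)$ proves (4).

*The final gradient.* For $0\le t\le q$, evaluate after $t$ rounds the quantity
$$
Y_t=\max\Bigl\{v\gamma,\ \|g''\|_\infty,\ \frac{u_t}{K'sT}\Bigr\}.
$$
At the first step of round $t$ we have $\gamma_k\le Y_t\sqrt{v^{-2}+c}=Y_t/E$. If $K''\ge K+K'+3$, then (6) gives
$$
\Pi_t\le(1+Ks)\Bigl(K's+\frac1{1+K''s}\Bigr)TY_t\le(1-2s)TY_t,
$$
$$
u_{t+1}\le Ks(K's+1/\delta)TY_t\le\tfrac12K'sTY_t.
$$
For $i>r$, the bounds $b\le\lambda_iT\le s$ show that at the end of the round
$$
|g_i|\le e^{-\lambda_iT}Y_t+\lambda_i\Pi_t\le(1-s\lambda_iT)Y_t\le(1-sb)Y_t.
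$$
Hence $Y_{t+1}\le\max\{v\gamma,(1-sb)Y_t\}$. Initially $Y_0\le\max\{v\gamma,|x|_{\hat w}/(sT)\}$. From (8) and $v\ge\delta$ we conclude that
$$
Y_q\le Y_{q-1}\le v\hat\Gamma,\qquad \hat\Gamma=\gamma+s|x|_{\hat w}/\hat T.
$$
This is (5) for $i>r$. For $i\le r$, apply (7) at the first step of the last round:
$$
|g_i^+|\le w_i(1+K''s)\,Y_{q-1}/E\le\omega\tilde w_i\hat\Gamma=\hat w_i\hat\Gamma. \qquad∎
$$

### 3.3 Arbitrary spectra

**Proposition 3.5.** *For every $0\le m\le n$ and $0<s<1$ there are $\eta_m(s)>0$ and $A_m(s)\ge1$ with the following property. For every $\eta\le\eta_m(s)$ and all curvatures $\lambda_1,\dots,\lambda_m$, each level $j$ with $\min_{i\le m}\lambda_iT_j\ge A_m(s)$ is $(w,s)$-controlled for some $w$ with $D(w)\le\delta_m+s$.*

*Proof.* We use induction on $m$. For $m=0$ every level is controlled. For $m\ge1$ it suffices to treat small $s$ and to obtain $D(w)\le\delta_m+O(s)$, since we may then divide $s$ by a constant. We may also assume $\lambda_m>0$.

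Let $R=(3/s)\max_{r<m}A_r(s)$. Let $r<m$ be the largest index with $\lambda_r\ge R\lambda_{r+1}$, and put $r=0$ if there is none. Take $\eta\le s$ and $\eta\le\min_{i<m}\eta_i(s)$. Let $j$ be the last level with $\lambda_{r+1}T_j\le s$. Then $\lambda_{r+1}T_j>s/3$, and so
$$
b:=R^{-n}s/3\le\lambda_iT_j\le s\quad(i>r),\qquad \lambda_iT_j\ge A_r(s)\quad(i\le r).
$$
The induction hypothesis controls level $j$ for the first $r$ coordinates. For $\eta\le3^{-\ell}s$, Lemma 3.4 controls level $j+\ell$ for all $m$ coordinates. Lemma 3.2 extends this to all higher levels, with $D\le\delta_m+O(s)$.

The numbers $b$ and $\ell$ depend neither on the curvatures nor on $\eta$. Since $\lambda_mT_{j+\ell}<3^\ell$, we can take $A_m(s)=3^\ell$. ∎

*Proof of Theorem 2.1(a).* Fix $s$ with $s^2(\delta_n+1)\le1/2$, and take $\eta=\eta_n(s)$. Let $j$ be the first level with $T_j\ge A_n(s)\kappa$. A sequence (1) is a $0$-run with $p_k=0$. By (5), the point reached after $S_j$ satisfies
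$$
\|x^+\|\le\frac{\|g^+\|}{\lambda_n}\le\frac{s\|w\|^2\|x\|}{\lambda_nT_j}\le s^2(\delta_n+1)\|x\|\le\frac{\|x\|}2.
$$
The length of $S_j$ is $O(\kappa^{1/\log_2(2+\eta)})$. Repeat it $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

## 4 The obstruction at and above the threshold

In this section $(h_k)_{k\ge0}$ is a nonnegative periodic schedule. No constant depends on it.

Let $B$ be a set of step indices and let $\tau>0$. A *$(\tau,B)$-trajectory* of $\Lambda$ is a sequence (1) with error level $\tau$ in place of $\delta$, and with $e_k=0$ for $k\in B$. We call $\Lambda$ *$(\tau,B)$-stable* if all such trajectories tend to zero. Stability persists when $\tau$ is decreased. Define
$$
\mu_B(\lambda)=\limsup_{k\to\infty}\frac1k\sum_{l<k,\ l\in B}\min\{h_l\lambda,1\},
$$
and write $\mu(\lambda)$ when $B$ contains every index.

### 4.1 Trading a coordinate for a larger error

**Lemma 4.1 (Simulation).** *Let $0<\sigma<\tau<1$. There are $s\in(0,1)$ and $C$, depending only on $\sigma$ and $\tau$, with the following property. For every $B$ and $\lambda>0$ there is a set $B'$ such that*
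$$
\mu_{B'}(\lambda')\le C\mu_B(\lambda)+C\frac{\lambda'}{\lambda}\mu(\lambda)\qquad\text{for all }\lambda'>0, \tag{9}
$$
*and, for every diagonal $\Lambda$ with entries in $(0,s\lambda]$,*
$$
\operatorname{diag}(\lambda,\Lambda)\text{ is }(\tau,B)\text{-stable}\quad\Longrightarrow\quad\Lambda\text{ is }\Bigl(\frac{\sigma}{1-\sigma},B'\Bigr)\text{-stable}.
$$

*Proof.* Rescale the stepsizes and curvatures so that $\lambda=1$. Put $\sigma'=\sigma/(1-\sigma)$ and $w=\sigma/\sqrt{1-\sigma^2}$. In this proof, constants in $O(\cdot)$ depend only on $\sigma$.

*The set $B'$.* Scan the steps in order, adding up $h_k$ over $k\in B$. When an index would make the sum exceed $s$, call it a *separator* and restart the sum after it. The separators have upper density at most $\mu_B(1)/s$. They divide the other steps into *segments*, which may be empty or infinite.

Let $t_k=\min\{h_k,1\}$ for $k\notin B$, and $t_k=0$ for $k\in B$. For a segment with steps $k_0\le k<k_1$, define for $k_0\le k\le k_1$
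$$
b_k=\min\Bigl\{1,\,s\sum_{k_0\le l<k}t_l\Bigr\},\qquad c_k=\min\Bigl\{1,\,s\sum_{k\le l<k_1}t_l\Bigr\},\qquad \theta_k=\prod_{\substack{k_0\le l<k\\ l\in B}}(1-h_l).
$$
Then $1-s\le\theta_k\le1$. Call step $k$ *amplifying* if $k\notin B$, $h_k\ge1/s$ and $b_k=c_{k+1}=1$. Let $B'$ consist of all other steps.

In each segment, at most $2/s+2$ steps with $k\notin B$ and $h_k\ge1/s$ fail to be amplifying. Hence the steps of $B'$ with $h_k\ge1/s$ have upper density at most $C\mu_B(1)$. Each remaining step of $B'$ satisfies $h_k\lambda'\le(\lambda'/s)\min\{h_k,1\}$. This proves (9).

*The invariant.* Let $(y_k)$ be a $(\sigma',B')$-trajectory of $\Lambda$, and put $\gamma_k=\|\Lambda y_k\|$. We construct a $(\tau,B)$-trajectory $(\xi_k,x_k)$ of $\operatorname{diag}(1,\Lambda)$ and numbers $u_k\ge0$ such that
$$
|\xi_k|\ge\theta_kX_k,\qquad \|x_k-y_k\|\le wc_ku_k,\qquad\text{where }X_k=wb_k\gamma_k+u_k. \tag{10}
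$$
These bounds give $\|y_k\|\le\|x_k\|+w|\xi_k|/(1-s)$, which proves the stated implication. Informally, $u_k$ is overshoot stored in the stiff coordinate, and it will pay for moving $x_k$ back to $y_k$.

Start with $\xi_0=u_0=0$ and $x_0=y_0$. From now on we omit the index $k$ and mark the index $k+1$ by a plus sign.

*Steps in $B$.* Both trajectories take an exact step. At a separator we have $c=0$, so $x=y$. We also have $b^+=0$, and $u^+=0$ preserves (10). Inside a segment we have $h\le s$. Neither $\gamma$ nor $\|x-y\|$ increases, the numbers $b,c$ are unchanged, and $\xi^+=(1-h)\xi$. Thus $u^+=u$ preserves (10).

*Steps outside $B$.* Put $R=\sqrt{X^2+\gamma^2}$, so that $u,\gamma\le R$. By (10), the true gradient has norm
$$
\|(\xi,\Lambda x)\|\ge(1-s)R-swu\ge(1-O(s))R.
$$
The error can therefore displace the next iterate by any vector of length at most $h\tau(1-O(s))R$. We use it to move the stiff coordinate away from zero by a distance $F$, and the other coordinates towards $y^+$ by a distance at most $Q$. Since $\sigma<\tau$, it suffices for small $s$ to restore (10) with
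$$
\sqrt{F^2+Q^2}\le h(\sigma+O(s))R. \tag{11}
$$
In both cases below we use $\|I-h\Lambda\|\le1+sh$ and $\theta^+=\theta\le1$.

*Case 1: the step is not amplifying.* Then $y$ takes an exact step, so $b^+\gamma^+\le b\gamma+2sh\gamma$. Also $c^+\ge c-sh$. Set $u^+=(1-t+t\sigma^2)u$.

Before the error is added, the stiff coordinate has magnitude at least $\theta(1-t)X$, and the distance to $y^+$ is at most $(1+sh)wcu$. So (10) is restored by
$$
F=t(wb\gamma+\sigma^2u)+O(shR),\qquad Q=tw(1-\sigma^2)u+O(shR).
$$
Because $w^2=\sigma^2(1+w^2)$, we have the identity
$$
(wb\gamma+\sigma^2u)^2+w^2(1-\sigma^2)^2u^2=\sigma^2\bigl(b^2\gamma^2+X^2\bigr).
$$
Its right side is at most $\sigma^2R^2$. Together with $t\le h$, this gives (11).

*Case 2: the step is amplifying.* Now $b=b^+=c=c^+=1$ and $sh\ge1$. In particular $\gamma^+\le\gamma+sh(1+\sigma')\gamma=O(shR)$. Set $u^+=h(1+\sigma)w\gamma$, and note that $wu^+=h(\sigma'-\sigma)\gamma$.

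Before the error is added, the stiff coordinate has magnitude at least $\theta(h-1)w\gamma$, and the distance to $y^+$ is at most $(1+sh)wu+h\sigma'\gamma$. So (10) is restored by
$$
F=h\sigma w\gamma+O(shR),\qquad Q=h\sigma\gamma+O(shR).
$$
Since $w\gamma\le X$, this again gives (11). ∎

**Lemma 4.2 (Reduction to one coordinate).** *Let $n\delta\ge1$. The following holds for every $\tau\in(0,1)$ and, if $n\delta>1$, also for some $\tau\in(1,2]$.*

*There are $s,C>0$ such that, whenever $\lambda_{i+1}\le s\lambda_i$ for all $i<n$ and $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is $(\delta,\varnothing)$-stable, the scalar $\lambda_n$ is $(\tau,B)$-stable. Here $B$ depends on the curvatures only through $\lambda_1,\dots,\lambda_{n-1}$, and*
$$
\mu_B(\lambda_n)\le C\sum_{i<n}\frac{\lambda_{i+1}}{\lambda_i}\mu(\lambda_i). \tag{12}
$$

*Proof.* Decrease $\delta$ if necessary so that $n-1<1/\delta\le n$, keeping the last inequality strict when $n\delta>1$. Apply Lemma 4.1 to $\lambda_1,\dots,\lambda_{n-1}$ in turn, each time with $\sigma$ just below the current error level. Each application lowers the reciprocal of the error level by slightly less than one. All applications thus occur at error levels below one, and the final reciprocal is arbitrarily close to $1/\delta-(n-1)\le1$. Iterating (9) gives (12). ∎

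### 4.2 The last coordinate

Convexity of $a\mapsto\tau^a$ on $[0,1]$ gives, for all $\tau>0$ and $a\ge0$,
$$
|1-a|+\tau a\ge\tau^{\min\{a,1\}}. \tag{13}
$$

**Lemma 4.3.** *Suppose every $\lambda\in[4\nu,8\nu]$ is $(\tau,B)$-stable.*

*(i) If $\tau=1-\beta$ with $0<\beta\le1/2$, then*
$$130\,\mu_B(\nu)\ge\bigl(2\mu(\nu)-\mu(2\nu)\bigr)\log2-16\beta\mu(\nu).$$

*(ii) If $1<\tau\le2$, then $130\,\mu_B(\nu)\ge\mu(\nu)\log\tau$.*

*Proof.* With the largest outward errors, step $k$ multiplies the magnitude of a scalar iterate by
$$
\rho_k(\lambda)=|1-h_k\lambda|+\tau h_k\lambda\,\mathbf 1_{k\notin B}.
$$
Stability implies $\limsup_kk^{-1}\sum_{l<k}\log\rho_l(\lambda)\le0$. Let $L_k$ be the mean of $\log\rho_k$ over $[4\nu,8\nu]$. By periodicity the logarithms are uniformly bounded above, so Fatou's lemma gives
$$
\limsup_k\frac1k\sum_{l<k}L_l\le0. \tag{14}
$$

Put $m_k=\min\{h_k\nu,1\}$. In case (i), let $\psi_k=\mathbf 1_{h_k\nu>1/2}\log2-16\beta m_k$. In case (ii), let $\psi_k=m_k\log\tau$. For $k\notin B$ we have $L_k\ge\psi_k$. This follows from (13) and, in case (i), from $\rho_k\ge2$ when $h_k\lambda\ge2$.

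For $k\in B$ we claim that $L_k\ge-128m_k$. If $h_k\nu\le1/16$, use $\log(1-a)\ge-2a$ on $[0,1/2]$. Otherwise $a=h_k\lambda$ ranges over an interval of length at least $1/4$, and $\int_0^2\log|1-a|\,da=-2$ gives $L_k\ge-8\ge-128m_k$.

Since $\psi_k\le2m_k$, every step satisfies $L_k\ge\psi_k-130m_k\mathbf 1_{k\in B}$. Insert this in (14). For (i), also use $\mathbf 1_{a>1/2}\ge2\min\{a,1\}-\min\{2a,1\}$. ∎

### 4.3 Choosing the curvatures

*Proof of Theorem 2.1(b).* Assume $0<\alpha<1$. Take a schedule of length $N$ that attains accuracy $\varepsilon$, and repeat it periodically. Every $\Lambda$ with spectrum in $[1/\kappa,1]$ is then $(\delta,\varnothing)$-stable. On $\Lambda=I/\kappa$, outward errors and (13) give $\varepsilon\ge\delta^{N\mu(1/\kappa)}$. Thus
$$
N\mu(1/\kappa)\log(1/\delta)\ge\log(1/\varepsilon). \tag{15}
$$
It remains to bound $\mu(1/\kappa)$ from above.

Let $\nu$ maximize $\mu(\lambda)/\lambda^{1-\alpha}$ over $[1/\kappa,1]$. Then $\mu(\nu)>0$, and
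$$
\mu(r\nu)\le r^{1-\alpha}\mu(\nu)\qquad(1\le r\le1/\nu). \tag{16}
$$
Take $s$ and $C$ from Lemma 4.2 with $\tau=1-\alpha/100$. For a constant $K\ge\max\{1,1/s\}$, define
$$
r_n=8,\qquad r_i=(Kr_{i+1})^{1/\alpha}\quad(i<n).
$$

Suppose that $r_1\nu\le1$. Choose $\lambda_i=r_i\nu$ for $i<n$, and any $\lambda_n\in[4\nu,8\nu]$. These curvatures lie in $[1/\kappa,1]$ and have the separation that Lemma 4.2 requires. Hence there is a single set $B$ for which every $\lambda_n\in[4\nu,8\nu]$ is $(\tau,B)$-stable. By (12) and (16),
$$
\mu_B(\nu)\le\mu_B(8\nu)\le C\sum_{i<n}r_{i+1}r_i^{-\alpha}\mu(\nu)\le\frac{Cn}K\mu(\nu). \tag{17}
$$
On the other hand, (16) gives $2\mu(\nu)-\mu(2\nu)\ge(2-2^{1-\alpha})\mu(\nu)\ge\alpha\mu(\nu)$. Lemma 4.3(i) then yields $\mu_B(\nu)\ge\alpha\mu(\nu)/260$. For $K>260Cn/\alpha$ this contradicts (17).

Therefore $\nu>1/r_1$. Since $\mu\le1$, the maximality of $\nu$ gives
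$$
\mu(1/\kappa)\le r_1\kappa^{\alpha-1}. \tag{18}
$$
The number $r_1$ depends only on $n,\delta,\alpha$, so (15) completes the proof. ∎

Strictly above the threshold, the loss can be made explicit.

**Proposition 4.4.** *Let $\kappa\ge3$. If $n\delta>1$, then*
$$
N_{n,\delta}(\kappa,\varepsilon)\ge\kappa\exp\bigl(-C(\log\kappa)^{1-1/n}\bigr)\log(1/\varepsilon).
$$
*If $n\ge2$ and $\delta>1/2$, then $N_{n,\delta}(\kappa,\varepsilon)\ge c\,\kappa\log(1/\varepsilon)$. The constants $C,c>0$ depend only on $n$ and $\delta$.*

*Proof.* Repeat the preceding proof with the value $\tau>1$ from Lemma 4.2, and use Lemma 4.3(ii). The constant $K$ can now be chosen independently of $\alpha$, so $\log r_1\le C\alpha^{1-n}$. Take $\alpha=(\log\kappa)^{-1/n}$ in (18) and apply (15).

For the second claim it suffices to treat $n=2$. Put $\lambda_1=1$ and $\nu=1/\kappa$. If $8\nu\le s$, then (12) gives $\mu_B(\nu)\le8C\nu$, and Lemma 4.3(ii) gives $\mu(\nu)=O(\nu)$. If $8\nu>s$, the same bound follows from $\mu\le1$. Apply (15) again. ∎

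## 5 The final gradient and the objective gap

*Proof of Theorem 2.2.* Suppose first that $n\delta<1$. Fix a small $s$ as in Section 3, and put
$$
A=\max_{m\le n}A_m(s),\qquad \ell=n\lceil\log_2(A/s)\rceil.
$$
Choose $\eta\le3^{-\ell}s$ with $\eta\le\eta_m(s)$ for all $m\le n$. Run $S_J$, where $J\ge\ell$.

Each curvature satisfies $s<\lambda_iT_j<A$ for at most $\lceil\log_2(A/s)\rceil$ values of $j$. So for some $j\in[J-\ell,J]$, no curvature lies in this range. Write $T=T_j$, and let $r$ be the number of curvatures with $\lambda_iT\ge A$. Proposition 3.5 shows that Lemma 3.3 applies with $m=n$ and $\gamma=0$. The schedule $S_J$ consists of at most $2^\ell$ rounds.

During a round, $\|g''\|$ increases by at most $s\Pi/T$. By (6), the quantity $\|g''\|+|x'|_w/T$ therefore grows by at most a constant factor per round. Initially,
$$
\|g''\|^2\le\frac{2s}T\bigl(f(x_0)-f_*\bigr),\qquad \frac{|x'|_w^2}{T^2}\le\frac{2\|w\|^2}{AT}\bigl(f(x_0)-f_*\bigr).
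$$
Applying (7) in the last round and using $T\ge3^{-\ell}T_J$, we find that the final squared gradient is at most $C(f(x_0)-f_*)/T_J$. For general $N$, take the longest $S_J$ that fits and append zero steps. This gives $G_{n,\delta}(N)=O(N^{-\log_2(2+\eta)})$.

Now suppose that $n\delta\ge1$, and that a schedule of length $N$ guarantees a ratio of at most $G$, where $0<G\le1/2$. Put $\kappa=1/(2G)$. If $\lambda_n\ge1/\kappa$, then $f(x_0)-f_*\le\kappa\|g_0\|^2/2$, so the schedule halves the gradient norm. After $t$ repetitions, $\|x_{tN}\|\le\kappa2^{-t}\|x_0\|$. Apply Theorem 2.1(b), divide by $t$, and let $t\to\infty$. This gives $N\ge c(2G)^{\alpha-1}\log2$. Since $\alpha>0$ is arbitrary, the lower bound follows. ∎

## 6 Conclusion

For one inexact step, two coordinates already give the worst case. For schedules with long steps, every further coordinate matters, and polynomial acceleration on quadratics ends exactly at $n\delta=1$. Because quadratics form a subclass, the lower bounds also hold for the corresponding classes of smooth convex functions on $\mathbb R^n$.

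The upper bounds are proved only for quadratics, and we have not optimized the exponent $a$. We do not know the threshold for general smooth convex functions in dimension $n\ge2$. We also leave open whether the subpolynomial loss in the lower bound is needed when $1/n\le\delta\le1/2$. Stepsizes that react to the observed gradients are outside the scope of the theorems.

## 7 Disclosure

This paper was produced by an AI system. The proofs have not been machine-checked or independently reviewed.

## Appendix A An exact example

The quadratic-plus-Huber function of [14] displays the mechanism without remainder terms. Take the Huber slope to be one, and start far enough out that the gradient at $(x,y)$ is $(x,1)$ throughout. Let $\delta=3/5$, so that $w=3/4$ and $\delta/(1-\delta)=3/2$.

Start at $x=3/4$. The gradient has norm $5/4$, so the error $(9/20,-3/5)$, of norm $3/4$, is admissible. A step of size $H\ge5/4$ lowers $y$ by $2H/5$ and leaves $|x|=3/4+u_0$, where $u_0=6H/5-3/2$.

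Continue with steps of size one. When $|x|=3/4+u$, use the error
$$
e=-\Bigl(\frac34+\frac{9u}{25},\ \frac{12u}{25}\Bigr),\qquad \|e\|^2=\frac9{16}+\frac{27u}{50}+\frac{9u^2}{25}=\delta^2(x^2+1).
$$
This replaces $u$ by $9u/25$ and changes $y$ by $12u/25-1$. After $\ell$ such steps, the total change in $y$ is
$$
-\frac{2H}5-\ell+\frac34\Bigl(1-\Bigl(\frac9{25}\Bigr)^{\ell}\Bigr)\Bigl(\frac{6H}5-\frac32\Bigr).
$$
For $\ell=\lceil\log H\rceil$ this equals $H/2-O(\log H)$. To leading order, the long step has moved $y$ uphill by $H/2$, as a scalar step with relative error $3/2$ would.
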